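\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\BR}{\mathbb{R}}
\newcommand{\BX}{\mathbb{X}}
\newcommand{\BU}{\mathbb{U}}
\newcommand{\BW}{\mathbb{W}}
\newcommand{\BD}{\mathbb{D}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\CZ}{\mathcal{Z}}
\newcommand{\CT}{\mathcal{T}}
\newcommand{\CS}{\mathcal{S}}
\newenvironment{pf}{\par\emph{\textbf{Proof:}} }{\hfill$\square$\par\medskip}

\begin{document}

\title{A Short Proof of Feasibility and Stability for a Corrected Deadbeat Robust MPC of Linear Parameter-Varying Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deadbeat Robust Model Predictive Control (DRMPC) reserves enough constraint margin to cancel each disturbance in finitely many steps. Schildbach and Abbas have stated that it is recursively feasible and input-to-state stable, both for linear and for linear parameter-varying (LPV) systems. This paper shows that their LPV statement is false as printed, corrects the constraint tightening, and gives one short proof for both system classes. The controller for linear systems is unchanged. Recursive feasibility is obtained from a single set identity. It requires nominal controllability, tightened constraints that contain the origin, and, for LPV systems, a fixed nominal parameter sequence and a prediction horizon longer than the deadbeat horizon. Input-to-state stability, with the disturbance and the parameter error as inputs, then follows from one summation. It requires, in addition, a uniformly continuous stage cost that bounds the state, and either bounded gains and bounded constraints with a uniform margin or, for linear systems, polyhedral constraints. Neither continuity of the value function nor a Lyapunov theorem is used.
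\end{abstract}

\begin{IEEEkeywords}
Model Predictive Control, linear parameter-varying systems, constraint tightening, recursive feasibility, input-to-state stability
\end{IEEEkeywords}

\section{Introduction}

Model Predictive Control (MPC) of a Linear Parameter-Varying (LPV) system has to plan with a model that is known exactly for the current step, but only approximately for later steps. Robust designs commonly absorb the difference by tubes and an invariant terminal set \cite{Abbas2019}. Deadbeat Robust MPC (DRMPC) \cite{Schildbach2023,Schildbach2025} works with the origin as its terminal set, because every disturbance is cancelled in the predictions after $M$ steps. Schildbach and Abbas \cite{SA} have carried this design over to LPV systems. Their main result asserts recursive feasibility and input-to-state stability (ISS), for an unmeasured parameter (the \emph{Robust Case}, Theorems 11 and 18 there) and for a measured one (the \emph{LPV Case}, Theorems 19 and 20).

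This result cannot be proved as printed. Section~\ref{Sec:Counter} gives a system that meets all of its hypotheses and is initially feasible, although no controller can keep it within the constraints. What is proved here is therefore a corrected statement. The LPV tightening is modified (Remark~\ref{Rem:Relation}). Conditions on the horizon, the tightened sets, and the cost are added (Assumptions~\ref{Ass:Design}, \ref{Ass:Cost}, and \ref{Ass:Qual}). The LPV stability bound depends on the disturbance and the parameter error separately, rather than on their lumped effect. Section~\ref{Sec:Hyp} gives a counterexample for each of the main additions.

Several ingredients of the proof are known. Adding a disturbance response to the previous solution is the basic step of constraint tightening \cite{Chisci2001}; nilpotent responses and time-varying systems have been treated by Richards \cite{RichardsThesis,Richards2005}. Estimating the cost of this candidate by uniform continuity follows Limon et al.\ \cite{Limon2009}. The closest earlier proof is that of Sieber et al.\ \cite[Prop.~1]{Sieber2021}, who combine these two ideas for time-invariant systems with finite impulse responses. They check the state, input, and terminal constraints in turn, and then import an upper bound on the value function and an ISS Lyapunov theorem. The proofs in \cite{Schildbach2023,SA} rely on the Lyapunov theorem of Jiang and Wang \cite{JiangWang2001}, and on an upper bound and continuity of the value function, which are asserted without a derivation.

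Under the assumptions just listed, this paper contributes: (1) a proof of recursive feasibility in which the single identity \eqref{Equ:Key} handles all constraints, all prediction steps, and both cases, including the change of the model when the parameter is measured; (2) a direct proof of ISS, in which one construction yields both the decrease and the upper bound of the cost, and a summation replaces the Lyapunov theorem; (3) an exponential bound for quadratic costs; (4) the counterexamples mentioned above. The only external result is Hoffman's bound for linear inequalities. It is needed only to include polyhedral constraints that are unbounded or leave no margin.

\section{Background}

\subsection{Terminology and Notation}

The symbols $\oplus$ and $\ominus$ stand for the Minkowski sum and the Pontryagin difference, and $v[i]$ for the $i$-th entry of a vector. The function classes $\mathrm{K}$, $\mathrm{K}_\infty$, and $\mathrm{KL}$ have their usual meaning \cite{JiangWang2001}. A sequence $z$ of state-input pairs has the values $z(t)=(z^x(t),z^u(t))$, where $t$ is absolute time, and the norm $\|z\|\triangleq\sup_t\|z(t)\|$. For a set $\CT$ of sequences, $\CT(t)$ is the set of their values at $t$. A maximum over no terms is zero.

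\subsection{Control System}

The plant is
\begin{equation}\label{Equ:Plant}
x_{k+1}=A(\theta_k)x_k+B(\theta_k)u_k+w_k\;,\qquad w_k\in\BW\;,
\end{equation}
with a measured state $x_k\in\BR^n$ and an input $u_k\in\BR^m$. The matrices are affine in $\theta\in\BR^p$, with coefficients $A^{(i)},B^{(i)}$ for $\theta[i]$. The constraint is $(x_k,u_k)\in\CZ\triangleq\BX\times\BU$. The sets $\BX$, $\BU$, and $\BW$ are convex, and each contains the origin.

In the \emph{Robust Case}, all that is known of $\theta_k$ is that it lies in a set $\Theta\ni0$. In the \emph{LPV Case}, $\theta_k=\bar\theta_k+\Delta\theta_k$ is measured at step $k$. The nominal sequence $\bar\theta_0,\bar\theta_1,\dots$ is given and is not revised. The errors $\Delta\theta_k$ lie in a bounded set $\Theta_\Delta\ni0$.

\subsection{Conversion to Additive Uncertainty}

Both cases can be written as
\begin{equation}\label{Equ:System}
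x_{k+1}=(F_k+\Delta_k)\begin{bmatrix}x_k\\u_k\end{bmatrix}+w_k\;,
\end{equation}
where $F_k$ is the \emph{nominal model} and $\Delta_k$ becomes known at step $k$. In the LPV Case,
\[
F_k\triangleq\bigl[A(\bar\theta_k)\;\;B(\bar\theta_k)\bigr]\;,\qquad
\Delta_k\triangleq\Delta(\Delta\theta_k)\;,\qquad
\Delta(\eta)\triangleq\sum_{i=1}^p\eta[i]\bigl[A^{(i)}\;\;B^{(i)}\bigr]\;.
\]
The lumped disturbance set, called $\BD_\theta$ in \cite{SA}, splits into two parts:
\begin{equation}\label{Equ:Split}
\BD\triangleq\BW\oplus\BE\;,\qquad
\BE\triangleq\operatorname{conv}\bigl\{\Delta(\eta)\zeta\;\big|\;\eta\in\Theta_\Delta,\ \zeta\in\CZ\bigr\}\;.
\end{equation}

In the Robust Case, put $F_k\triangleq[A(0)\;\;B(0)]$ and absorb the whole parametric term into $w_k$. The set $\BW$ is enlarged to the convex hull of all resulting values, as in \cite{SA}. Then $w_k\in\BW$ whenever $(x_k,u_k)\in\CZ$, and \eqref{Equ:System} and \eqref{Equ:Split} hold with $\Delta\theta_k=0$, $\Theta_\Delta=\{0\}$, and $\BD=\BW$.

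\section{Deadbeat Robust Model Predictive Control}

\subsection{Deadbeat Disturbance Feedback Policy}

\begin{assumption}[controllability]\label{Ass:Contr}
There is a \emph{deadbeat horizon} $M\geq1$ such that, for every $s\geq0$, the unconstrained nominal model can be steered from any state at step $s$ to the origin at step $s+M$.
\end{assumption}

The rank conditions R.2 and L.4 of \cite{SA} imply this assumption. Choose one such trajectory for each unit vector, pad it with zeros, and extend linearly. This defines the \emph{deadbeat response} $R_s\xi$ to any $\xi\in\BR^n$. It is a sequence that has the state $\xi$ at step $s$, follows the nominal model from step $s$ on, and vanishes outside $s\leq t<s+M$. If $F_k$ is constant, the responses are chosen as shifts of each other. In the notation of \cite{SA}, they are then $(R_s\xi)(s+j)=(\bar\Phi_{j-1}\xi,\bar K_j\xi)$ for $0\leq j<M$, with $\bar\Phi_{-1}\triangleq I$.

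\subsection{Finite-time Optimal Control Problem}

At step $k$, room is reserved for the responses to all future disturbances. The first of these contains no model error, so the reserve is the set of sequences
\begin{equation}\label{Equ:Reserve}
\CT_k\triangleq R_{k+1}\BW\oplus R_{k+2}\BD\oplus R_{k+3}\BD\oplus\cdots\;.
\end{equation}
At each time $t$, at most $M$ terms of this sum are non-zero. Note that $0\in\CT_k\subseteq\CS\triangleq R_0\BD\oplus R_1\BD\oplus\cdots$.

\begin{definition}[plan]
For a prediction horizon $N$, a \emph{plan at step $k$} is a sequence $z(t)$, $t\geq k$, with
\begin{subequations}\label{Equ:Plan}
\begin{align}
&z^x(k)=x_k\;,\quad z^x(k+1)=(F_k+\Delta_k)z(k)\;,\quad z^x(t+1)=F_tz(t)\quad\forall\,t>k\;,\label{Equ:Dyn}\\
&z(t)=0\quad\forall\,t\geq k+N\;,\label{Equ:Term}\\
&z(t)+\CT_k(t)\subseteq\CZ\quad\forall\,t\geq k\;.\label{Equ:Con}
\end{align}
\end{subequations}
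\end{definition}

The controller solves
\begin{equation}\label{Equ:Problem}
V_k\triangleq\min\Bigl\{\sum_{t=k}^{k+N-1}\ell\bigl(z(t)\bigr)\;\Big|\;z\text{ is a plan at step }k\Bigr\}
\end{equation}
and applies $u_k=z^u(k)$ for any minimizer $z$. As in \cite{SA}, the minimum is understood to be attained whenever a plan exists. This is automatic for a compact $\CZ$ and a continuous stage cost $\ell$.

\begin{assumption}[design]\label{Ass:Design}
(a) The fully tightened constraints contain the origin; i.e., $\CS(t)\subseteq\CZ$ for all $t$. (b) $N\geq M$ in the Robust Case, and $N\geq M+1$ in the LPV Case.
\end{assumption}

By part (a), condition \eqref{Equ:Con} is redundant for $t\geq k+N$. Hence \eqref{Equ:Problem} is a nominal MPC problem with $N$ stages and the constraint sets $\CZ\ominus\CT_k(t)$.

\begin{remark}[relation to the original scheme]\label{Rem:Relation}
In the Robust Case, under Assumption~\ref{Ass:Design}, problem \eqref{Equ:Problem} is problem (25) of \cite{SA} on $\BX$. In the LPV Case, it differs from problem (34) of \cite{SA} in two ways. First, each arrival step $s$ has its own response, computed from $F_s,\dots,F_{s+M-1}$, whereas \cite{SA} uses one set of gains along the whole horizon. Second, the smaller set $\BW$ is used for $w_k$ only. In (31f) and (32f) of \cite{SA}, it is used for the oldest uncancelled disturbance at every prediction step. More than $M$ steps ahead, that disturbance is no longer $w_k$, and it does contain a model error.
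\end{remark}

\section{System-Theoretical Analysis}

\subsection{Recursive Feasibility}

Substituting $\BD=\BE\oplus\BW$ into the second term of \eqref{Equ:Reserve} gives
\begin{equation}\label{Equ:Key}
\CT_k=R_{k+1}\BW\oplus R_{k+2}\BE\oplus\CT_{k+1}\;.
\end{equation}
Thus each step releases the room for two corrections: one for the disturbance that has just occurred, and one for the model error that has just been measured.

\begin{theorem}[recursive feasibility]\label{The:Feas}
Let Assumptions~\ref{Ass:Contr} and \ref{Ass:Design} hold, in the Robust Case or the LPV Case. If \eqref{Equ:Problem} is feasible at step $0$, then it is feasible at every step $k$ of the closed loop and $(x_k,u_k)\in\CZ$, for all admissible disturbances and parameters.
\end{theorem}

\begin{pf}
Let $z$ be the plan used at step $k$. Since $0\in\CT_k$, it holds that $(x_k,u_k)=z(k)\in\CZ$. Define, on $t\geq k+1$,
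\begin{equation}\label{Equ:Cand}
\tilde z\triangleq z+R_{k+1}w_k+R_{k+2}\Delta_{k+1}\zeta\;,\qquad\text{where}\quad
\zeta\triangleq(z+R_{k+1}w_k)(k+1)\;.
\end{equation}
We verify that $\tilde z$ is a plan at step $k+1$.

\emph{Dynamics.} The first value $\tilde z(k+1)=\zeta$ has the state $z^x(k+1)+w_k=x_{k+1}$. The next state is $F_{k+1}\zeta+\Delta_{k+1}\zeta$. From step $k+2$ on, all three summands follow the nominal model.

\emph{Terminal condition.} All summands vanish for $t\geq k+1+N$, by Assumption~\ref{Ass:Design}(b). In the Robust Case, the last one is identically zero.

\emph{Constraints.} Since $R_{k+1}w_k\in\CT_k$, condition \eqref{Equ:Con} gives $\zeta\in\CZ$, and so $\Delta_{k+1}\zeta\in\BE$. By \eqref{Equ:Key}, therefore, $\tilde z(t)+\CT_{k+1}(t)\subseteq z(t)+\CT_k(t)\subseteq\CZ$ for all $t\geq k+1$.
\end{pf}

\subsection{Input-to-State Stability}

\begin{assumption}[stage cost]\label{Ass:Cost}
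The function $\ell$ is uniformly continuous on $\CZ$, with $\ell(0)=0$ and $\ell(x,u)\geq\varepsilon(\|x\|)$ for some $\mathrm{K}_\infty$-function $\varepsilon$.
\end{assumption}

Compared with Assumption 14 of \cite{SA}, uniform continuity is added and the upper bound on $\ell$ is dropped.

\begin{assumption}[constraint qualification]\label{Ass:Qual}
One of the following holds.
(i) The set $\CZ$ is bounded, the linear maps $R_s$ are uniformly bounded, and there is an $r>0$ such that every set $\CZ\ominus\CS(t)$ contains the closed ball of radius $r$ around the origin.
(ii) The Robust Case applies, and $\BX$ and $\BU$ are polyhedra, not necessarily bounded.
\end{assumption}

The bound on $R_s$ in (i) is automatic if $F_k$ is constant. It is also automatic if $\BD$ has an interior point, because $(R_s\BD)(t)\subseteq\CZ$.

\begin{lemma}[small plans]\label{The:Small}
Under Assumptions~\ref{Ass:Contr}, \ref{Ass:Design}, and \ref{Ass:Qual}, there is a constant $c>0$ such that, at every step $k$:
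(a) the candidate \eqref{Equ:Cand} satisfies $\|\tilde z-z\|\leq c\,(\|w_k\|+\|\Delta\theta_{k+1}\|)$;
(b) if a plan exists, then there is one with $\|z\|\leq c\|x_k\|$.
\end{lemma}

\begin{pf}
Part (a) holds because the maps $R_s$ are uniformly bounded, and either $\zeta$ is bounded or $\Delta_{k+1}=0$.

For (b) under (i), use construction \eqref{Equ:Cand} one step earlier, with the zero sequence as the old plan and $x_k$ as the disturbance. The result $R_kx_k+R_{k+1}\Delta_k(R_kx_k)(k)$ satisfies \eqref{Equ:Dyn} and \eqref{Equ:Term}, as before. Its norm is at most $c_0\|x_k\|$ for a constant $c_0$, so it is a plan if $c_0\|x_k\|\leq r$. Otherwise, every plan has a norm of at most $\operatorname{diam}\CZ\leq(c_0/r)(\operatorname{diam}\CZ)\|x_k\|$.

Under (ii), the plans are the solutions $v\in\BR^{N(n+m)}$ of a fixed system $Gv\leq h+Lx_k$. Here $h\geq0$, since zero is a plan for $x_k=0$. Hoffman's bound \cite{Hoffman1952} states that for every matrix $G$ there is a constant $H$ such that each solvable system $Gv\leq g$ has a solution with $\|v\|\leq H\|\max\{-g,0\}\|_\infty$. For $g=h+Lx_k$, this is at most $H\|Lx_k\|_\infty$.
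\end{pf}

\begin{theorem}[input-to-state stability]\label{The:ISS}
Under Assumptions~\ref{Ass:Contr}, \ref{Ass:Design}, \ref{Ass:Cost}, and \ref{Ass:Qual}, there are a $\mathrm{KL}$-function $\beta$ and a $\mathrm{K}$-function $\gamma$ such that every closed-loop trajectory that is feasible at step $0$ satisfies
\begin{equation}\label{Equ:ISS}
\|x_k\|\leq\beta(\|x_0\|,k)+\gamma(\delta_k)\quad\forall\,k\geq0\;,\qquad
\delta_k\triangleq\max_{j<k}\|w_j\|+\max_{j<k}\|\Delta\theta_j\|\;.
\end{equation}
\end{theorem}

In the Robust Case, $\Delta\theta_j=0$ and $w_j$ is the lumped disturbance. Then \eqref{Equ:ISS} is ISS on the whole feasible set, exactly as in Definition 15 of \cite{SA}.

\begin{pf}
The modulus of continuity of $\ell$ tends to zero at zero, and it is subadditive because $\CZ$ is convex. It is thus finite and continuous, and adding the identity to it gives a $\mathrm{K}_\infty$-function $\omega$. Put $\alpha(a)\triangleq N\omega(ca)$. The $N$-stage costs of two sequences in $\CZ$ then differ by at most $\alpha(a)$ if their distance is at most $ca$.

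Fix $k$ and put $\sigma\triangleq\alpha(\delta_k)$. If $k\geq1$, we may take $\Delta\theta_k=0$, since this changes neither $x_k$ nor $\delta_k$, and Theorem~\ref{The:Feas} still applies. Comparing the plan of Lemma~\ref{The:Small}(b) with the zero sequence gives
\begin{equation}\label{Equ:Bounds}
\varepsilon(\|x_j\|)\leq V_j\leq\alpha(\|x_j\|)\qquad\forall\,j\leq k\;.
\end{equation}
The optimal plan of step $j<k$ has the cost $V_j-\ell(x_j,u_j)$ over the steps $j+1,\dots,j+N$. Comparing it with its candidate, by Lemma~\ref{The:Small}(a), gives
\begin{equation}\label{Equ:Decrease}
V_{j+1}\leq V_j-\ell(x_j,u_j)+\sigma\leq V_j-2\rho(V_j)+\sigma\;,\qquad\rho\triangleq\tfrac12\,\varepsilon\circ\alpha^{-1}\;.
\end{equation}

Now split at the level $b\triangleq\rho^{-1}(\sigma)$, in the manner of \cite{JiangWang2001}. If $V_j\leq b$, then $V_{j+1}\leq b+\sigma$. If $V_j>b$, then $V_{j+1}\leq V_j-\rho(V_j)$. So the inequality $V_j\leq b+\sigma$ persists once it holds. If it fails at $k$, then $V_j>b$ for all $j<k$, and each of these steps lowers the cost by at least $\rho(V_j)\geq\rho(V_k)$. Summing the decreases shows that
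\[
V_k\leq\rho^{-1}(\sigma)+\sigma\qquad\text{or}\qquad V_k+k\rho(V_k)\leq V_0\;.
\]
By \eqref{Equ:Bounds}, this proves \eqref{Equ:ISS} with
\[
\gamma\triangleq\varepsilon^{-1}\circ(\rho^{-1}+\mathrm{id})\circ\alpha\;,\qquad
\beta(\cdot,k)\triangleq\varepsilon^{-1}\circ(\mathrm{id}+k\rho)^{-1}\circ\alpha\;.
\]
Both are $\mathrm{K}_\infty$-functions. Moreover, $\beta(a,k)$ decreases in $k$, and it tends to zero because $(\mathrm{id}+k\rho)^{-1}(v)\leq\rho^{-1}(v/k)$.
\end{pf}

For a quadratic cost, the last part of the proof reduces to the triangle inequality, by the known device of taking the square root of the value function \cite{LiaoMcPherson2022}.

\begin{corollary}[exponential bound]
Let Assumptions~\ref{Ass:Contr}, \ref{Ass:Design}, and \ref{Ass:Qual} hold, and let $\ell(x,u)=x^\top Qx+u^\top Pu$ with $Q\succ0$ and $P\succeq0$. There are constants $C$ and $\lambda\in(0,1)$ such that $\|x_k\|\leq C(\lambda^k\|x_0\|+\delta_k)$ along every initially feasible closed-loop trajectory.
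\end{corollary}

\begin{pf}
Fix $k$ and treat $\Delta\theta_k$ as above. By Lemma~\ref{The:Small}(b), $V_j$ lies between two fixed positive multiples of $\|x_j\|^2$. Hence $V_j-\ell(x_j,u_j)\leq\lambda^2V_j$ for some $\lambda\in(0,1)$. The square root of the $N$-stage cost is a seminorm, so Lemma~\ref{The:Small}(a) gives $\sqrt{V_{j+1}}\leq\lambda\sqrt{V_j}+C_0\delta_k$ for $j<k$ and a constant $C_0$. It follows that $\sqrt{V_k}\leq\lambda^k\sqrt{V_0}+C_0\delta_k/(1-\lambda)$.
\end{pf}

\begin{remark}[finite preview]
Suppose that, in the LPV Case, the nominal sequence is revealed only up to step $k+N$. Then $R_s$ is available for $s\leq k+N-M+1$, which includes $R_{k+1}$ and $R_{k+2}$. For larger $s$, replace $(R_s\BD)(s+j)$ in \eqref{Equ:Reserve} by a set $\mathcal{B}_j$ that contains it for every $s$. Also replace $\CS(t)$ in the assumptions by $\mathcal{B}_0\oplus\dots\oplus\mathcal{B}_{M-1}$. The terms of the reserve can only shrink as $k$ grows, so \eqref{Equ:Key} holds at each $t$ with ``$\supseteq$''. Only this inclusion has been used, and all results remain valid.
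\end{remark}

\section{Numerical Examples}

\subsection{A Counterexample to the Original LPV Statement}\label{Sec:Counter}

Consider
\[
A(\theta)=\begin{bmatrix}\theta&1\\\theta&0\end{bmatrix}\;,\quad
B=\begin{bmatrix}0\\1\end{bmatrix}\;,\quad
\BX=[-10,10]^2\;,\quad\BU=[-1,1]\;,\quad\BW=\{0\}\;,
\]
with $\bar\theta_k=0$ and $\Theta=\Theta_\Delta=[-0.9,0.9]$. Since $[A(\theta)B\;\;B]=I$ for every $\theta$, the hypotheses of \cite[Thm.~19]{SA} hold, with $M=2$. For $\theta_0=0$, both deadbeat gains are zero, because $A(0)^2=0$. Furthermore, $\BD=\{(a,a)\mid|a|\leq9\}$. The tightening (31), (32) of \cite{SA} therefore leaves the input constraints and the first state constraint unchanged. It confines the later states to $\BX\ominus\BD=[-1,1]^2$. All of these sets have the origin in their interior.

Let $x_0=(0,3)$. Zero inputs give the predictions $(3,0),(0,0),\dots$, so problem (34) of \cite{SA} is feasible for every $N\geq2$. Now let $\theta_k=0.9$ for $k\geq1$, and put $y_k\triangleq3x_k[1]+2x_k[2]$. For any inputs in $\BU$,
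\[
y_1=9+2u_0\geq7\;,\qquad y_{k+1}-4=1.5\,y_k+2u_k-4\geq1.5\,(y_k-4)\quad\forall\,k\geq1\;.
\]
Hence $y_8\geq4+3\cdot1.5^7>50$, and $x_8\notin\BX$ under every controller. This refutes Theorem 19 of \cite{SA}, and also Theorem 20, which needs an invariant feasible set. The corrected reserve detects the problem: its state component $\BD\oplus A(0)\BD$ contains $(18,9)\notin\BX$.

\subsection{The Role of the Added Conditions}\label{Sec:Hyp}

The following examples have $M=1$. They show that the conditions concerned cannot simply be omitted. It is not claimed that these are the weakest possible ones, or that the boundedness requirements in Assumption~\ref{Ass:Qual}(i) are necessary.

\subsubsection{Origin in the tightened sets}
Let $x_{k+1}=x_k+u_k+w_k$, with $\BX=[-10,10]$, $\BU=[-5,1]$, $\BW=[-2,2]$, and $N=2$. The tightened input set is $[-3,-1]$. Problem (25) of \cite{SA} is feasible at $x_0=0$, with the inputs $1$ and $-1$. Under $w_k\equiv-2$, however, the state falls by at least $1$ per step and leaves $\BX$. So Assumption~\ref{Ass:Design}(a) cannot be omitted even in the Robust Case.

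\subsubsection{Horizon length}
Let $x_{k+1}=\theta_kx_k+u_k+w_k$ in the LPV Case, with $\bar\theta_k=0$, $|\theta_k|\leq\frac12$, $\BX=[-4,4]$, $\BU=[-\frac14,\frac14]$, $\BW=[-1,1]$, and $N=M=1$. Then $\CS(t)=[-3,3]\times\{0\}$ lies in the interior of $\CZ$, and $x_0=0$ is feasible. After $w_0=1$ and $\theta_1=\frac12$, the terminal condition demands $u_1=-\frac12\notin\BU$.

\subsubsection{Continuity of the cost}
Let $x_{k+1}=u_k+w_k$, with $\BX=\BU=[-3,3]$, $\BW=[-1,1]$, and $N=2$. Put $\ell(x,u)=|x|$ if $x=1$ or $u=1$, and $\ell(x,u)=3|x|$ otherwise. This cost satisfies Assumption 14 of \cite{SA}. At $x=1+\eta$ with $0<\eta\leq1$, the plan with the first input $1$ costs $x+1$, and every other plan costs at least $3x$. Thus $w_k\equiv\eta$ holds the state at $1+\eta$. As $\eta$ can be arbitrarily small, ISS fails.

\subsubsection{Constraint qualification}
Write $x=(a,b,q)\in\BR^2\times\BR^2\times\BR$. Let $x_{k+1}=(0,a_k,0)+u_k$, with $\BW=\{0\}$, $\BU=\{0\}\times\{0\}\times[0,1]$, $N=2$, and the compact convex set
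\[
\BX=[-1,1]^2\times\bigl\{(b,q)\;\big|\;b[1]^2\leq b[2]\,q,\ \ 0\leq b[2]\leq1,\ \ 0\leq q\leq1\bigr\}\;.
\]
For $0<\eta\leq1$, the state $x_0=((\eta,\eta^2),0,0)$ has exactly one plan, which leads to $x_1=(0,(\eta,\eta^2),1)$. The origin is therefore unstable for every cost. Convexity and compactness alone do not suffice.

\subsubsection{The input of the ISS bound}
Let $x_{k+1}=(2+\theta_k)x_k+u_k+w_k$ in the LPV Case, with $\bar\theta_k=0$, $|\theta_k|\leq0.8$, $\BX=[-1,1]$, $\BU=[-3,3]$, $\BW=[-0.1,0.1]$, $N=2$, and $\ell(x,u)=x^2+\min\{u^2,4x^2\}$. All assumptions of Theorem~\ref{The:ISS} hold, and so does Assumption 14 of \cite{SA}. For $x=0.1$ and $\theta=-0.8$, a plan with the first input $u$ costs $x^2+\min\{u^2,4x^2\}+5(1.2x+u)^2$. The unique minimizer is $u=-x$, and it is feasible. With $\theta_k\equiv-0.8$ and $w_k\equiv0.08$, the state stays at $0.1$, although the lumped disturbance $\theta_kx_k+w_k$ is zero. So $\delta_k$ cannot be replaced by the size of the lumped disturbance in the LPV Case.

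\section{Conclusion}

The guarantees stated for LPV-DRMPC in \cite{SA} fail as printed. They hold for the corrected tightening \eqref{Equ:Reserve} and a fixed nominal parameter sequence: recursive feasibility under Assumptions~\ref{Ass:Contr} and \ref{Ass:Design}, and ISS in the form \eqref{Equ:ISS} under the further Assumptions~\ref{Ass:Cost} and \ref{Ass:Qual}. The corrected scheme still uses the measured model in its first prediction step and the origin as its terminal set. Its analysis consists of one set identity, one candidate, and one summation, and it includes the Robust Case by setting the model error to zero. Nominal parameter forecasts that are revised online are not covered and remain a topic for further work.

\end{document}
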